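# Repeated Data Can Beat Fresh Data in Linear Regression: small datasets improve the compute scaling law by stabilizing momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating a small dataset can take less compute than training on a large one. Liu, Edelman, Goel and Liu (2026) conjectured that this "small-vs-large gap" requires non-convexity, and named linear regression as a problem without it. We disprove the conjecture in linear regression itself, using power-law dense features together with Zipf-distributed tokens. With fresh samples, no choice of step sizes, batch sizes, momentum or averaging improves the scaling exponent of plain SGD. Momentum SGD on a small repeated dataset, followed by SGD on fresh data, improves it whenever the dense features are the bottleneck. In one instance, the optimal risk at compute $T$ is $\tilde\Theta(T^{-1/3})$ without repetition and $\Theta(T^{-1/2})$ with it. Gaps also occur under label noise, and against preconditioning by the population Hessian. In a variant of the task, gradient descent on a constant number of samples takes exponentially fewer steps than conjugate gradient on the population.

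## 1 Introduction

A repeated example is usually assumed to be worth at most as much as a new one. Experiments on algorithmic tasks and on language model fine-tuning contradict this (Charton and Kempe, 2024; Kopiczko et al., 2026). Liu et al. (2026) call the effect the *small-vs-large gap*: a smaller dataset reaches a target performance with less *compute*, measured by the number of per-example gradient evaluations.

Their explanation rests on the relative growth of the layers of a network. They observe that no compute saving from repetition is known for linear regression. They conjecture that a saving needs a non-convex objective, and probably also a computational-statistical gap.

We show that it needs neither. A small dataset has a second advantage, unrelated to depth: **it contains no very rare features**. Among $N$ samples, a feature is either absent or has frequency at least $1/N$. This makes strong momentum stable. A stream of $T$ fresh samples contains features of frequency about $1/T$, and we prove that these prevent acceleration on the other features too.

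Our contributions are as follows.

- **Fresh data cannot be accelerated.** In a power-law regression task, plain SGD is optimal up to logarithms among all one-pass gradient methods with data-independent scalar coefficients (Theorem 1).
- **Repetition improves the exponent.** Two-phase training gives a polynomial compute saving (Theorem 2). For noiseless labels we determine exactly when a saving exists, and obtain matching bounds on an open set of parameters (Corollary 3). Theorem 4 gives a saving under label noise.
- **Repetition alone does not suffice.** Gradient steps of ordinary size cannot improve a slow power law for any nonnegative smooth convex loss, however the data are repeated (Proposition 5).
- **The gap withstands stronger baselines.** It can persist against Hessian preconditioning (Theorem 6), and can be exponential against exact population gradients (Theorem 7).

The table gives the best risk at compute $T$, up to logarithms, for the instance $a=3$, $b=c=2$ of the noiseless task in Section 3. Every entry is tight.

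| | Fresh data | Repetition allowed |
|---|---|---|
| Short steps, no momentum | $T^{-1/3}$ | $T^{-1/3}$ |
| Any step sizes and momentum | $T^{-1/3}$ | $T^{-1/2}$ |

## 2 Related work

Multi-pass SGD is known to save *samples* in least squares (Pillaud-Vivien et al., 2018; Lin et al., 2025; Yan et al., 2025). These results identify when repeated steps are about as good as the same number of fresh steps. We show that they can be polynomially better. Advantages of reuse in single-index models (Dandi et al., 2024; Kovačević et al., 2026) concern non-convex objectives. To our knowledge, ours is the first separation between repeated and fresh data in the compute exponent of linear regression.

Our task combines two standard models of scaling laws: power-law regression (e.g., Lin et al., 2024) and Zipf memorization (Hutter, 2021). For Gaussian-like features alone, one-pass momentum *can* improve the exponent (Ferbach et al., 2025; Yarotsky, 2025). Jain et al. (2018) noted that one-hot features cannot be accelerated, since each must be seen before it is learned. Woodworth and Srebro (2021) give related worst-case limits. Those obstacles are statistical, so they apply to repeated data too. Theorem 1 applies even when the rare features contribute a vanishing share of the risk, and repetition escapes it.

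The optimization ingredients of our upper bounds are known. Acceleration on $N$ equations appears in Liu and Wright (2016) and Allen-Zhu (2018). Our momentum recursion and inverse-covariance potential follow Jain et al. (2018), Even et al. (2021) and Varre and Flammarion (2022). The schedule in Theorem 7 is of the type studied by Kelner et al. (2022).

Polynomial lower bounds for gradient methods are classical (Nemirovski and Yudin, 1983; Arjevani and Shamir, 2016), as is symmetrization followed by Markov's inequality (Nisan and Szegedy, 1994). The new step is that a single rare feature reduces the effective degree of a one-pass method from $T$ to $O(\log T)$.

## 3 Setup

**Task.** Fix $a,c>1$ and $1<b<a+1$. Let $\lambda_i\propto i^{-a}$ and $p_j\propto j^{-c}$, each normalized to sum to one. An example is
$$x=(z,e_J)\in\ell^2\oplus\ell^2,\qquad y=\langle\theta,z\rangle+\phi_J+\nu .$$
The *dense features* $z_i=\pm\sqrt{\lambda_i}$ have independent uniform signs. The *token* $J$ has law $p$. The noise $\nu$ has mean zero and variance $\sigma^2$, and $z,J,\nu$ are independent.

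The target $w^\star=(\theta,\phi)$ satisfies $\lambda_i\theta_i^2=i^{-b}$ and $\phi_j\in\{\pm1\}$, so the series $\langle\theta,z\rangle$ converges in $L^2$. Every input has $\|x\|^2=2$, and $\Sigma=\mathbb E[xx^\top]=\Lambda\oplus\operatorname{diag}(p)$ with $\Lambda=\operatorname{diag}(\lambda_i)$. The excess risk of $w=(w^{\rm den},w^{\rm tok})$ is
$$R(w)=\sum_i\lambda_i(w^{\rm den}_i-\theta_i)^2+\sum_jp_j(w_j^{\rm tok}-\phi_j)^2 .$$
The difficulty of the two parts is described by
$$\alpha=\frac{b-1}{a}\in(0,1),\qquad \beta=1-\frac1c\in(0,1).$$

**Optimizers.** Given i.i.d. examples, a *linear method with compute $T$* forms
$$v_t=\sum_{r<t}\omega_{tr}\,g_r,\qquad g_t=\big(\langle x_{s_t},v_t\rangle-y_{s_t}\big)x_{s_t}\qquad(1\le t\le T)$$
and outputs $v_{T+1}=\sum_{r\le T}\omega_{T+1,r}\,g_r$. The real coefficients $\omega_{tr}$ and the indices $s_t$ may be random and may be tuned to the distribution, including $w^\star$. They must be independent of the sampled examples.

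This class contains SGD with arbitrary schedules for the step size, batch size, momentum and weight decay. It also allows any number of momentum buffers and any averaging of iterates.

**Data reuse strategies.** A method is *one-pass* if its indices are distinct. Sampling with replacement from at least $T^2$ examples is one-pass with probability at least $1/2$, so our one-pass bounds also cover such large datasets.

We use the 2-phase schedule of Liu et al. (2026), with batch size one and $T\ge2$ steps in each phase.

- **Phase 1** draws each example uniformly from a fixed set of $N$ examples. Starting from $w_0=m_0=0$, it runs SGD with Nesterov-type momentum:
$$v_t=(1-\tau_t)w_t+\tau_tm_t,\qquad w_{t+1}=v_t-\eta g_t,\qquad m_{t+1}=m_t-\frac{\gamma}{\tau_t}g_t. \tag{1}$$
Here $g_t$ is the stochastic gradient at $v_t$, $\tau_t=2/(t+2)$, $\eta=1/4$ and $\gamma=1/(16N)$. The output is the average of $v_t$ over $T/2\le t<T$.
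- **Phase 2** starts from that output, runs plain SGD on fresh examples with step size $1/4$, and averages its iterates.

Constants in $\lesssim,\gtrsim,\asymp$ depend only on $a,b,c,\sigma$ unless stated otherwise. We write $\|w\|_A^2=\langle w,Aw\rangle$.

## 4 Small-vs-large gap: repetition improves the scaling exponent

We first determine what fresh data can achieve. Full proofs are in Appendix A.

**Theorem 1 (fresh data).** For every $\sigma\ge0$ and all sufficiently large $T$, every one-pass linear method with compute $T$ satisfies
$$\mathbb ER\ \gtrsim\ \frac{T^{-\alpha}}{\log^2T}+T^{-\beta}.$$
The bound $\mathbb ER\gtrsim T^{-\beta}$ also holds for linear methods that repeat data. For $\sigma=0$, averaged one-pass SGD with step size $1/4$ attains $\mathbb ER\lesssim T^{-\alpha}+T^{-\beta}$.

**Theorem 2 (2-phase training).** Let $\sigma=0$. There is a constant $C_0$ such that, for $C_0T^{2/(a+1)}\le N\le T$, 2-phase training satisfies
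$$\mathbb ER\ \lesssim\ \Big(\frac{N}{T^2}\Big)^{\alpha}+T^{-\beta}.$$

The bound improves as the dataset shrinks. With $E=T/N$ epochs, its first term is $(TE)^{-\alpha}$. Until the token term dominates, one repeated step is therefore worth at least about $E$ fresh steps. Taking the smallest permitted $N$ gives the following.

**Corollary 3 (when the gap exists).** Let $\sigma=0$ and $\rho=\min\{\beta,\frac{2a}{a+1}\alpha\}$.

1. If $\alpha\ge\beta$, plain one-pass SGD is optimal among all linear methods, up to a constant.
2. If $\alpha<\beta$, then $\rho>\alpha$. Expected risk $\varepsilon$ requires compute $\tilde\Omega(\varepsilon^{-1/\alpha})$ in one pass, whereas 2-phase training needs $O(\varepsilon^{-1/\rho})$.
3. If $\alpha<\beta\le\frac{2a}{a+1}\alpha$, the optimal exponent of linear methods is exactly $\alpha$ in one pass and exactly $\beta$ with repetition.

The ratio $\rho/\alpha$ can be arbitrarily close to $2$. In the instance of the table, Phase 1 uses about $\sqrt T$ examples, each about $\sqrt T$ times.

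**Theorem 4 (noisy labels).** Let $\sigma>0$ and $s=\min\{\beta,(b-1)/b\}$. Suppose $\alpha<s$, that is, $\alpha<\beta$ and $b<a$. Then a linear method that repeats one dataset achieves, at compute $T$,
$$\mathbb ER\lesssim T^{-2\alpha s/(\alpha+s)}\log^2T .$$
This exponent is strictly larger than $\alpha$.

The condition $b<a$ is the one under which Lin et al. (2025) obtain a sample saving for Gaussian features.

## 5 Unpacking the gain from a small dataset

### 5.1 Repetition alone is insufficient

Earlier analyses of multi-pass regression use short steps without momentum. For such methods, a form of the conjecture is true in great generality.

**Proposition 5 (no gap with short steps).** Let the per-example losses be nonnegative, convex and $L$-smooth, with mean $F$. Suppose that
$$\mathcal K(T):=\inf_u\{F(u)+L\|u\|^2/T\}\asymp T^{-r}\quad\text{for some }0<r<1 .$$
Averaged one-pass SGD attains $\mathbb EF\le2\mathcal K(T)$. Conversely, run $T$ mini-batch gradient steps from $0$, with step sizes in $[0,1/L]$ and any data-independent pattern of repetition. Then every convex combination of the iterates has $\mathbb EF\gtrsim T^{-r}$. The constant depends only on $r$ and the constants in the hypothesis.

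Our noiseless task satisfies the hypothesis with $L=2$ and $r=\min\{\alpha,\beta\}$.

### 5.2 Our explanation: rare features block momentum, and subsampling removes them

*Proof sketch of Theorem 1.* On average over the dense features, a one-pass method multiplies the error in each coordinate by $P(h_1,\dots,h_T)$. Here $h_t$ is the squared value of that feature in example $t$. The polynomial $P$ is the same for all coordinates, and it is multilinear because each example is used once.

A dense feature of variance $\lambda$ sees $q(\lambda)=P(\lambda,\dots,\lambda)$. A token of frequency $p\approx1/T$ sees $P$ at random Boolean inputs. Unless this token has enormous error, multilinearity forces $|q|\le\operatorname{poly}(T)$ on a *complex* disc of radius $2p$. On $[0,p]$, the polynomial $q$ is then close to one of degree $O(\log T)$. Since $q(0)=1$, it cannot vanish on enough of the dense features of variance below $1/T$.

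*Proof sketch of Theorem 2.* The noise that momentum accumulates from an example $x$ is governed by its leverage $\langle x,\Sigma^{-1}x\rangle$. In the population, token $j$ contributes $1/p_j$ to the leverage, which is unbounded. In any dataset of size $N$, every empirical leverage is at most $N$.

A momentum gain $\gamma\asymp1/N$ is therefore stable, and $T$ steps reach eigenvalues as small as $N/T^2$. The condition $N\gtrsim T^{2/(a+1)}$ ensures that these dense directions generalize. Phase 2 then learns the tokens that the small dataset missed.

## 6 The gap under stronger baselines

### 6.1 The gap can survive Hessian preconditioning

Allow each coefficient $\omega_{tr}$ to be an operator $\omega_{tr}(\Sigma)$, given by any bounded function of the population covariance. This includes regularized Newton steps with the exact Hessian.

**Theorem 6.** Let $b<a=c$. For large $T$, every such one-pass method has $\mathbb ER\gtrsim T^{-(b-1)/b}$.

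When $\sigma=0$ and $(a+1)/2<b<a$, Theorem 2 beats this rate without any preconditioner. For $a=c=4$ and $b=3$, the lower bound is $T^{-2/3}$ and 2-phase training attains $T^{-3/4}$.

### 6.2 The gap can be exponential under full-batch updates

Liu et al. (2026) also observe a gap in the number of *steps* under full-batch training. To obtain one, keep the tokens and set $\sigma=0$. Replace the dense part by a single feature $z=\pm\kappa^{-1/2}$ with weight $\theta=\kappa^{1/2}$, where $\kappa\ge2$.

**Theorem 7.** For every $\delta\in(0,1/4)$ there are $N$ and $C$, independent of $\kappa$, such that:

1. Full-batch gradient descent on $N$ examples, with a fixed schedule of step sizes in $\{1/2,\kappa\}$, reaches $\mathbb ER\le\delta$ within $C\log\kappa$ steps.
2. Any linear method whose steps use fresh batches of any sizes, or exact population gradients, needs $\Omega(\kappa^{1/(4c+2)})$ steps to reach $\mathbb ER\le1/4$.

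Part 2 includes conjugate gradient on the population, since its coefficients are deterministic.

## 7 Discussions

**When does repetition help?** Convexity does not rule out a compute saving. In our noiseless task, a saving exists exactly when the risk of plain SGD is dominated by features that are frequent but weak. A small dataset identifies these features and permits the momentum needed to fit them. This also gives a reason to use the small dataset first and fresh data afterwards.

**Limitations.** The lower bounds concern expected risk and data-independent coefficients. They do not cover clipping, Adam, or separate optimizers for the two feature blocks. Some restriction is unavoidable: a nonzero gradient reveals its example, so an unrestricted one-pass algorithm could repeat data internally. Our upper bounds do not use the block structure and hold in every orthonormal basis.

We do not determine the optimal exponent with repetition when $\beta>\frac{2a}{a+1}\alpha$, or under label noise. We also do not claim that this mechanism explains the neural network experiments of Liu et al.

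## A Proof details

### A.1 Setup

For $0<\mu\le1$, let $k=\lceil\mu^{-1/a}\rceil$, and let $\theta^\mu$ keep the first $k$ coordinates of $\theta$. Summing the power laws gives
$$\|\theta-\theta^\mu\|_\Lambda^2+\mu\|\theta^\mu\|^2\lesssim\mu^\alpha,\qquad k+\mu^{-1}\sum_{i>k}\lambda_i\lesssim\mu^{-1/a}, \tag{2}$$
$$\sum_j\min\{1,np_j\}\lesssim n^{1-\beta},\qquad\sum_jp_j(1-p_j)^n\asymp n^{-\beta}. \tag{3}$$

We use two standard results.

**Markov's polynomial inequality.** A real polynomial of degree at most $D$ that is bounded by $M$ on $[0,p]$ has derivative bounded by $2D^2M/p$ there.

**Covariance concentration** (Koltchinskii and Lounici, 2017, Theorem 9). Let $Y$ be a centered vector in a separable Hilbert space, with $\|\langle Y,h\rangle\|_{\psi_2}\lesssim\|\langle Y,h\rangle\|_{L^2}$ for all $h$. Suppose its covariance $\Gamma$ has $\|\Gamma\|=1$ and $\operatorname{tr}\Gamma\le n$. For $1\le t\le n$, the empirical covariance of $n$ independent copies satisfies $\|\hat\Gamma-\Gamma\|\lesssim\sqrt{(\operatorname{tr}\Gamma+t)/n}$ with probability at least $1-e^{-t}$.

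### A.2 Analysis of fresh-data training

We condition on the coefficients and indices throughout this subsection.

**Lemma 1 (multilinearity).** For every one-pass linear method there is a multilinear polynomial $P$ in $T$ variables, with $P(0)=1$, such that
$$\mathbb ER\ge\sum_ii^{-b}q(\lambda_i)^2+\sum_jp_j\,\mathbb E\big[P(B^{(j)})^2\big]. \tag{4}$$
Here $q(\lambda)=P(\lambda,\dots,\lambda)$, and $B^{(j)}$ has independent Bernoulli$(p_j)$ coordinates.

*Proof.* Relabel the examples so that $s_t=t$. Let a bar denote conditional expectation given $J_1,\dots,J_T$. Given the tokens, $(z_t,\nu_t)$ is centered and independent of $v_t$. Hence
$$\bar g_t=\Big(\Lambda(\bar v_t^{\rm den}-\theta),\ (\bar v^{\rm tok}_{t,J_t}-\phi_{J_t})e_{J_t}\Big).$$
Define $P_t(h)=1+\sum_{r<t}\omega_{tr}h_rP_r(h)$. By induction, $P_t$ is multilinear in $h_1,\dots,h_{t-1}$, and
$$\bar v^{\rm den}_{t,i}-\theta_i=-\theta_iP_t(\lambda_i,\dots,\lambda_i),\qquad \bar v^{\rm tok}_{t,j}-\phi_j=-\phi_jP_t\big((\mathbf 1\{J_r=j\})_r\big).$$
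Take $P=P_{T+1}$ and apply Jensen's inequality. ∎

**Lemma 2 (a rare feature controls a complex disc).** Let $T\ge2$ and $0<p\le1/T$, and let $B$ have independent Bernoulli$(p)$ coordinates. Then $|q(\zeta)|^2\le e^{18}\,\mathbb E[P(B)^2]$ for all complex $\zeta$ with $|\zeta|\le2p$.

*Proof.* Put
$$W_t=1+\frac{(\zeta-p)(B_t-p)}{p(1-p)}.$$
Then $\mathbb EW_t=1$ and $\mathbb E[B_tW_t]=\zeta$. By multilinearity and independence, $q(\zeta)=\mathbb E[P(B)\prod_tW_t]$. Also
$$\mathbb E|W_t|^2=1+\frac{|\zeta-p|^2}{p(1-p)}\le1+\frac{18}T.$$
Cauchy–Schwarz finishes the proof. ∎

**Proof of the lower bounds in Theorem 1.** For any linear method, the weight of an unseen token is zero. At most $T$ examples are used, so (3) gives $\mathbb ER\gtrsim T^{-\beta}$.

Now consider a one-pass method. We may assume $\mathbb ER\le1$.

*Step 1: reduce the degree.* Choose a token with frequency $p\in[2^{-c}/T,1/T]$. By (4) and Lemma 2, $|q|\le M:=e^9p^{-1/2}$ on the disc of radius $2p$. By Cauchy's estimate, the $n$th Taylor coefficient of $q$ is at most $M(2p)^{-n}$ in absolute value.

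Let $q_D$ be the Taylor polynomial of degree $D=\lceil\log_2(4M)\rceil\lesssim\log T$. Then $q_D(0)=1$, and $|q-q_D|\le M2^{-D}\le1/4$ on $[0,p]$.

*Step 2: find an unlearned interval.* The maximum of $|q_D|$ on $[0,p]$ is at least one. By Markov's inequality, $|q_D|$ is at least half this maximum at all points of $[0,p]$ within distance $p/(4D^2)$ of a maximizer. Thus $|q|\ge1/4$ on an interval $I\subset[0,p]$ of length $p/(4D^2)$.

*Step 3: bound its risk.* Every gap $[\lambda_{i+1},\lambda_i]$ that meets $[0,p]$ has length $O(p^{1+1/a})=o(|I|)$. For large $T$, the gaps with $\lambda_i\in I$ therefore have total length at least $|I|/2$. Since $\alpha<1$, each such $i$ satisfies
$$i^{-b}\asymp\lambda_i^{\alpha-1}(\lambda_i-\lambda_{i+1})\ge p^{\alpha-1}(\lambda_i-\lambda_{i+1}).$$
Substituting in (4) gives $\mathbb ER\gtrsim p^{\alpha-1}|I|\gtrsim T^{-\alpha}/\log^2T$. ∎

**Proof of Theorem 6.** The proof of Lemma 1 still applies, with a separate polynomial for each eigenvalue of $\Sigma$. Since $\lambda_j=p_j$, dense feature $j$ and token $j$ share a polynomial $P$. By multilinearity, $q(\lambda_j)=\mathbb EP(B^{(j)})$.

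Take $T^{1/b}\le j\le2T^{1/b}$. Since $a>b$, we have $Tp_j\le1/4$ for large $T$. If $q(\lambda_j)\ge1/2$, the dense feature contributes at least $j^{-b}/4\gtrsim1/T$ to (4).

Otherwise, $P(0)=1$ and $\Pr[B^{(j)}\ne0]\le Tp_j$ give
$$\tfrac12\le\mathbb E[1-P(B^{(j)})]\le Tp_j+\sqrt{Tp_j\,\mathbb E[P(B^{(j)})^2]}.$$
The token then contributes at least $1/(16T)$. Summing over $j$ gives $\mathbb ER\gtrsim T^{1/b-1}$. ∎

### A.3 Analysis of Phase 1

For a dataset of size $N$, write $\hat{\mathbb E}$ for the empirical average. Let $H=\hat{\mathbb E}[xx^\top]$, with pseudoinverse $H^+$, and let $\hat L(w)=\hat{\mathbb E}(\langle x,w\rangle-y)^2$.

**Lemma 3 (momentum is stable on a small dataset).** Fix any dataset with $\|x_s\|^2\le2$. Let $T\ge\max\{N,2\}$ and $\mu=N/T^2$. For every $u$, the output $\hat w$ of Phase 1 satisfies
$$\mathbb E\big[\hat L(\hat w)+\mu\|\hat w\|^2\big]\lesssim A:=\hat L(u)+\mu\|u\|^2 .$$

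*Proof.* Here a bar denotes expectation over the sampled indices. The gradient is affine, so the mean iterates follow (1) with the full gradient $G_t=\frac12\nabla\hat L(\bar v_t)$.

*Step 1: the mean iterates.* Write $\tau=\tau_t$. Convexity and the identity $\bar m_t=\bar v_t+\frac{1-\tau}{\tau}(\bar v_t-\bar w_t)$ give
$$2\tau\langle G_t,\bar m_t-u\rangle\ge\hat L(\bar v_t)-(1-\tau)\hat L(\bar w_t)-\tau\hat L(u).$$
Since $\|H\|\le2$, we also have
$$\hat L(\bar v_t)-\hat L(\bar w_{t+1})\ge\tfrac38\|G_t\|^2\ge\gamma\|G_t\|^2.$$
Expanding $\|\bar m_{t+1}-u\|^2$ therefore yields
$$\frac\gamma{\tau^2}\hat L(\bar w_{t+1})+\|\bar m_{t+1}-u\|^2\le\frac{\gamma(1-\tau)}{\tau^2}\hat L(\bar w_t)+\|\bar m_t-u\|^2+\frac\gamma\tau\hat L(u).$$
This telescopes, because $\tau_0=1$ and $(1-\tau_t)/\tau_t^2\le\tau_{t-1}^{-2}$. For $t<T$, its left side is at most $\|u\|^2+\gamma T^2\hat L(u)\le A/\mu$.

A full gradient step multiplies the residual vector by a symmetric matrix with spectrum in $[1/2,1]$. Thus $U_t:=\hat L(\bar v_t)\le4\hat L(\bar w_{t+1})$, and
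$$\tau_t^{-2}U_t\le\frac{4A}{\gamma\mu}=64T^2A. \tag{5}$$

Convexity and $\|G_t\|^2\le2\hat L(\bar v_t)$ give $\|\bar w_{t+1}-u\|^2\le\|\bar v_t-u\|^2+\eta\hat L(u)$. Since $\bar v_t$ is a convex combination of $\bar w_t$ and $\bar m_t$, induction and $T\le1/\mu$ give
$$\|\bar v_t-u\|^2\le A/\mu+t\eta\hat L(u)\le2A/\mu. \tag{6}$$

*Step 2: the fluctuations.* Let a tilde denote an iterate minus its mean, and put $V_t=\mathbb E\|\tilde v_t\|_H^2$. Then $\mathbb E\hat L(v_t)=U_t+V_t$. The fluctuations lie in the range of $H$ and obey (1) with gradient $H\tilde v_t+\xi_t$, where $\xi_t=g_t-\frac12\nabla\hat L(v_t)$ is conditionally centered.

Since $x_sx_s^\top\preceq NH$, every example has $\|x_s\|_{H^+}^2\le N$. Hence
$$\mathbb E\|\xi_t\|^2\le2(U_t+V_t),\qquad\mathbb E\|\xi_t\|_{H^+}^2\le N(U_t+V_t).$$
Expanding the two updates gives
$$\mathbb E\|\tilde w_{t+1}\|^2\le\mathbb E\|\tilde v_t\|^2-(2\eta-2\eta^2)V_t+2\eta^2(U_t+V_t),$$
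$$\mathbb E\|\tilde m_{t+1}\|^2_{H^+}\le\mathbb E\|\tilde m_t\|^2_{H^+}-\frac{2\gamma}\tau\mathbb E\langle\tilde m_t,\tilde v_t\rangle+\frac{\gamma^2}{\tau^2}\big(V_t+N(U_t+V_t)\big).$$
The identity $\tau\tilde m_t=\tilde v_t-(1-\tau)\tilde w_t$ implies
$$2\tau\langle\tilde m_t,\tilde v_t\rangle\ge\|\tilde v_t\|^2-(1-\tau)^2\|\tilde w_t\|^2.$$

Define
$$\Psi_t=\frac{(t+1)^2}4\mathbb E\|\tilde w_t\|^2+\frac1\gamma\mathbb E\|\tilde m_t\|_{H^+}^2.$$
Add the two expansions with weights $\tau^{-2}$ and $\gamma^{-1}$, and use $(1-\tau)^2/\tau^2=t^2/4$. Our parameters satisfy $2\eta-2\eta^2-\gamma\ge5/16$ and $2\eta^2+\gamma N=3/16$, so
$$\Psi_{t+1}\le\Psi_t+\frac{3U_t-2V_t}{16\tau_t^2}.$$
As $\Psi_0=0$, (5) gives $\sum_{t<T}\tau_t^{-2}V_t\lesssim T^3A$ and $\max_{t\le T}\Psi_t\lesssim T^3A$.

*Step 3: averaging.* For $T/2\le t<T$ we have $\tau_t^{-2}\asymp T^2$. The average of $U_t+V_t$ over this range is therefore $O(A)$.

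Also $\tilde w_{t+1}=(I-\eta H)\tilde v_t-\eta\xi_t$ and $I-\eta H\succeq I/2$. In the same range this gives
$$\mathbb E\|\tilde v_t\|^2\le4\,\mathbb E\|\tilde w_{t+1}\|^2\lesssim TA\le A/\mu.$$
Together with (6), we get $\mu\,\mathbb E\|v_t\|^2\lesssim A$. The lemma follows by convexity. ∎

Let $n_j$ count the occurrences of token $j$ in the dataset, and let $S=\{j:n_j>0\}$. Define
$$Q(\Delta)=\|\Delta\|_H^2+\mu\|\Delta\|^2,\qquad Z(\Delta)=\|\Delta^{\rm den}\|_\Lambda^2+\sum_j\frac{n_j}N(\Delta_j^{\rm tok})^2 .$$
We always have $Z(\Delta)\le\|\Delta\|^2\le Q(\Delta)/\mu$.

**Lemma 4 (the dense part generalizes).** Let $0<\mu\le1$ and $N\ge C_0\mu^{-1/a}$, with $C_0$ sufficiently large. Outside an event of probability $e^{-\Omega(N)}$ that depends only on the inputs, $Z(\Delta)\lesssim Q(\Delta)$ for all $\Delta$.

*Proof.* By the Chernoff bound, we may assume $n_1\ge p_1N/2$. Condition on the tokens.

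Multiply $((\Lambda+\mu I)^{-1/2}z,\,1)$ by an independent uniform sign. This preserves its outer product and makes its coordinates independent scaled signs, so the result is sub-Gaussian. Its covariance has norm one and, by (2), trace $O(\mu^{-1/a})$.

Apply covariance concentration, with $t$ a small multiple of $N$, to the whole dataset and to the examples with token $1$. For either empirical average, and for all vectors $h$ and scalars $h_0$,
$$\Big|\operatorname{avg}\,(\langle z,h\rangle+h_0)^2-\|h\|_\Lambda^2-h_0^2\Big|\le\tfrac12\big(\|h\|_\Lambda^2+\mu\|h\|^2+h_0^2\big).$$

Take $h=\Delta^{\rm den}$. The examples with token $1$, with $h_0=\Delta_1^{\rm tok}$, give
$$\|h\|_\Lambda^2\le\frac4{p_1}\|\Delta\|_H^2+\mu\|h\|^2\lesssim Q(\Delta).$$
The whole dataset, with $h_0=0$, then gives $\hat{\mathbb E}\langle z,h\rangle^2\lesssim Q(\Delta)$. Finally,
$$\sum_j\frac{n_j}N(\Delta_j^{\rm tok})^2\le2\|\Delta\|_H^2+2\hat{\mathbb E}\langle z,h\rangle^2\lesssim Q(\Delta).\qquad∎$$

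### A.4 Analysis of Phase 2

We use the standard self-bounding argument (Srebro et al., 2010). A nonnegative convex $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Lf$. Hence a gradient step of size $\eta\ge0$ obeys
$$\|w^+-u\|^2\le\|w-u\|^2-2\eta(1-\eta L)f(w)+2\eta f(u). \tag{7}$$
With fresh examples and $\eta=1/(2L)$, summing (7) shows that the average $w_{\rm avg}$ of $w_0,\dots,w_{T-1}$ satisfies
$$\mathbb EF(w_{\rm avg})\le2F(u)+2L\|w_0-u\|^2/T.$$
In the noiseless task, $L=2$ and $F=R/2$, so
$$\mathbb ER(w_{\rm avg})\le2R(u)+8\|w_0-u\|^2/T. \tag{8}$$

**Proof of the upper bound in Theorem 1.** Let $\phi'$ keep the first $\lceil T^{1/c}\rceil$ coordinates of $\phi$. Its token risk is $O(T^{-\beta})$, and $\|\phi'\|^2\lesssim T^{1-\beta}$. Apply (8) with $w_0=0$ and $u=(\theta^{1/T},\phi')$, and use (2). ∎

**Proof of Proposition 5.** The upper bound was shown above. For the lower bound, let $f_t$ be the loss on batch $t$, and fix $u$. By (7), every iterate, and hence the output $\hat w$, satisfies
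$$\|\hat w-u\|^2\le\|u\|^2+\frac2L\sum_{t<T}f_t(u).$$
We have $\mathbb Ef_t(u)=F(u)$ whatever the pattern of repetition. Using $\|\hat w\|^2\le2\|u\|^2+2\|\hat w-u\|^2$ and optimizing over $u$ gives $L\,\mathbb E\|\hat w\|^2\le4T\mathcal K(T)$.

Now use $\hat w$ as a candidate in the definition of $\mathcal K(MT)$:
$$\mathbb EF(\hat w)\ge\mathcal K(MT)-4\mathcal K(T)/M.$$
Since $r<1$, a sufficiently large constant $M$ makes the right side $\Omega(T^{-r})$. ∎

For our noiseless task, minimizing coordinate by coordinate verifies the hypothesis:
$$2\mathcal K(T)=\sum_i\frac{i^{-b}}{1+T\lambda_i/4}+\sum_j\frac{p_j}{1+Tp_j/4}\asymp T^{-\alpha}+T^{-\beta}.$$

### A.5 Combining both phases

**Proof of Theorem 2.** Put $\mu=N/T^2$ and $\varepsilon=\mu^\alpha+T^{-\beta}$. The assumption on $N$ implies $N\ge C_0\mu^{-1/a}$, so Lemma 4 applies.

Let $u^\circ=(\theta^\mu,\phi\mathbf 1_S)$ and $A=\hat L(u^\circ)+\mu\|u^\circ\|^2$. The training residual of $u^\circ$ is $\langle z,\theta^\mu-\theta\rangle$. By (2), (3) and $N\le T$,
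$$\mathbb EA\lesssim\mu^\alpha+\mu N^{1-\beta}\lesssim\varepsilon.$$
Also $\mathbb EA^2\lesssim1$, by Khintchine's inequality and $\mu|S|\le1$.

Let $\hat w$ be the output of Phase 1, and put $\Delta=\hat w-u^\circ$. Lemma 3 and the triangle inequality give $\mathbb E[Q(\Delta)\mid\text{data}]\lesssim A$. Use Lemma 4 on its good event, and use $Z\le Q/\mu$ and Cauchy–Schwarz on the complement:
$$\mathbb EZ(\Delta)\lesssim\varepsilon+\mu^{-1}e^{-\Omega(N)}\lesssim\varepsilon .$$
The last step holds because $N$ is at least a fixed positive power of $T$.

The vector $\Delta^{\rm tok}$ is supported on $S$, so $\|\Delta^{\rm tok}\|^2\le NZ(\Delta)$. Condition on Phase 1 and apply (8) with $w_0=\hat w$ and $u=(\hat w^{\rm den},\phi')$. The two terms satisfy
$$\mathbb ER(u)\lesssim\mathbb EZ(\Delta)+\mu^\alpha+T^{-\beta}\lesssim\varepsilon,$$
$$\frac{\mathbb E\|\hat w-u\|^2}T\lesssim\frac{N\,\mathbb EZ(\Delta)+\mathbb E|S|+T^{1-\beta}}T\lesssim\varepsilon.\qquad∎$$

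### A.6 Proof of Theorem 4: noisy labels

Take $N$ large and $\mu=N^{-s/\alpha}\le1/N$. Then $\mu^{-1/a}\le N^{1/b}$, so Lemma 4 applies. Let $w_\mu$ minimize $\hat L(w)+\mu\|w\|^2$, and define $u^\circ$ as in A.5.

*Optimization.* We use Katyusha (Allen-Zhu, 2018, Theorem 2.1). For an average of $N$ convex $L$-smooth functions plus a $\mu$-strongly convex regularizer, it reduces the expected objective gap by a factor $\delta$ using $O((N+\sqrt{NL/\mu})\log(1/\delta))$ gradient evaluations.

Its parameters depend only on $N,L,\mu$, and the proximal map of our regularizer is multiplication by a scalar. It is therefore a linear method. Run from $0$ in the span of the data, with compute $O(\sqrt{N/\mu}\log N)$, it returns $\hat w$ satisfying
$$\mathbb E[Q(\hat w-w_\mu)\mid\text{data}]\le\hat L(0)/N.$$

*Estimation.* Put $r=\langle z,\theta-\theta^\mu\rangle$. The normal equations give
$$(H+\mu I)(w_\mu-u^\circ)=\hat{\mathbb E}[xr]-\mu u^\circ+\hat{\mathbb E}[x\nu].$$
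Taking squared norms with respect to $(H+\mu I)^{-1}$ yields
$$\mathbb E[Q(w_\mu-u^\circ)\mid\text{inputs}]\lesssim\hat{\mathbb E}r^2+\mu\|u^\circ\|^2+\frac{\sigma^2}N\operatorname{tr}\big[H(H+\mu I)^{-1}\big].$$

The operator in the trace is bounded by both $I$ and $H/\mu$. Use the first bound on the seen tokens and the first $k$ dense coordinates, and the second elsewhere. By (2), the trace is $O(|S|+\mu^{-1/a})$.

Thus, for $\Delta=\hat w-u^\circ$, the conditional mean $\mathbb E[Q(\Delta)\mid\text{inputs}]$ has a bounded second moment, and
$$\mathbb EQ(\Delta)\lesssim\mu^\alpha+N^{-\beta}+N^{1/b-1}\lesssim N^{-s}.$$

*Population risk.* Let $C$ be a large constant. At most $N$ tokens have $p_j\ge C\log N/N$. By Chernoff and union bounds, all of them have $n_j\ge Np_j/2$, except with probability $N^{1-C/8}$. On this event, every seen token has $p_j\lesssim(n_j/N)\log N$.

Since $\Delta^{\rm tok}$ is supported on $S$, Lemma 4 gives $\|\Delta\|_\Sigma^2\lesssim Q(\Delta)\log N$ outside the two exceptional events. On those events, use $\|\Delta\|_\Sigma^2\le Q(\Delta)/\mu$ and Cauchy–Schwarz. Their contribution is $O(1/N)$ for sufficiently large $C$. By (2) and (3),
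$$\mathbb ER(\hat w)\le2\,\mathbb ER(u^\circ)+2\,\mathbb E\|\Delta\|_\Sigma^2\lesssim N^{-s}\log N.$$
Choosing $N\asymp(T/\log T)^{2\alpha/(\alpha+s)}$ meets the compute budget and proves the theorem. ∎

### A.7 Proof of Theorem 7: full-batch training

**Small dataset.** Work in the space spanned by the dense coordinate and the $|S|$ seen tokens. The token block of $H$ is $\operatorname{diag}(n_j/N)$. By interlacing, the top $|S|$ eigenvalues of $H$ lie in $[1/N,2]$. The smallest eigenvalue is at most the dense diagonal entry, $1/\kappa$.

A *cycle* consists of one step of size $\kappa$ and $n=\lceil2N\log(4\kappa)\rceil$ steps of size $1/2$. It multiplies the error by $\pi(H)$, where
$$\pi(\lambda)=(1-\kappa\lambda)(1-\lambda/2)^n.$$
We have $|\pi|\le1/2$ on $[1/N,2]$, and $0\le\pi(\lambda)\le1-\kappa\lambda$ on $[0,1/\kappa]$. In particular, no cycle increases $\hat L$, which starts at $\hat L(0)\le4$.

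Suppose some token occurs with both signs of $z$. For any $\Delta$ in our space, those two examples give $\|\Delta\|_H^2\ge2(\Delta^{\rm den})^2/(\kappa N)$. Also
$$\|\Delta^{\rm tok}\|^2\le N\big(2\|\Delta\|_H^2+2(\Delta^{\rm den})^2/\kappa\big).$$
Combining the two bounds,
$$(\Delta^{\rm den})^2/\kappa+\|\Delta^{\rm tok}\|^2\le4N^2\|\Delta\|_H^2. \tag{9}$$
The smallest eigenvalue is therefore at least $1/(4N^2\kappa)$, and $\|\pi(H)\|\le1-1/(4N^2)$. After $\ell$ cycles, (9) gives
$$R\le16N^2\Big(1-\frac1{4N^2}\Big)^{2\ell}+\sum_{j\notin S}p_j.$$

The remaining case has probability at most $2(1-p_1/2)^N$. In it, $H$ has rank $|S|$, so its nonzero eigenvalues are at least $1/N$. The iterate $w$ lies in the range of $H$. After any number of cycles,
$$\|w\|^2\le N\|w\|_H^2\le2N\big(\hat L(w)+\hat L(0)\big)\le16N,$$
so $R(w)\le4+32N$.

By (3), we can choose $N$ and then $\ell$, both independent of $\kappa$, so that $\mathbb ER\le\delta$. The number of steps is $\ell(n+1)=O(\log\kappa)$.

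**Fresh batches or population gradients.** Condition on coefficients and batch sizes for which a $K$-step method has $\mathbb ER\le1/4$. Each gradient has conditional mean $\Sigma(v-w^\star)$ at its query point $v$. The mean output error is therefore $-q(\Sigma)w^\star$, where $\deg q\le K$ and $q(0)=1$. By Jensen's inequality,
$$q(1/\kappa)^2+\sum_jp_jq(p_j)^2\le\tfrac14. \tag{10}$$

Let $j_0=\lceil4cK^2\rceil$ and $p=p_{j_0}\asymp K^{-2c}$. Consider the frequencies $p_j$ with $j_0\le j\le j_0^2$. Their consecutive gaps, and their smallest value, are at most $cp/j_0$. Hence every point of $[0,p]$ is within $p/(4K^2)$ of one of them.

At these frequencies, (10) gives $|q(p_j)|\le p_j^{-1/2}\lesssim K^{2c}$. Let $M=\max_{[0,p]}|q|$. Markov's inequality gives $M\le O(K^{2c})+M/2$, so $M\lesssim K^{2c}$.

If $1/\kappa>p$, then $\kappa\lesssim K^{2c}$. Otherwise, (10) and Markov's inequality give
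$$\frac12\le|q(0)-q(1/\kappa)|\le\frac{2K^2M}{p\kappa}\lesssim\frac{K^{4c+2}}\kappa .$$
In both cases, $K\gtrsim\kappa^{1/(4c+2)}$. ∎
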